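\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\con}[1]{\fbox{\footnotesize\texttt{C#1}}}
\newcommand{\push}{\mathtt{push}}
\newcommand{\pop}{\mathtt{pop}}
\newcommand{\peek}{\mathtt{peek}}
\newcommand{\enq}{\mathtt{enq}}
\newcommand{\deq}{\mathtt{deq}}
\newcommand{\emp}{\mathtt{empty}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\lst}{\mathsf{lst}}
\newcommand{\cls}{\mathsf{class}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\early}{\mathsf{early}}
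\newcommand{\late}{\mathsf{late}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\lk}[1]{\xrightarrow{#1}}

\title{Linearizability Monitoring for Unambiguous Histories\\[4pt]
\large Linear Time after Sorting for Stacks and Priority Queues,\\ and a Dichotomy for Deques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearizability monitor decides whether a recorded history of a concurrent data structure can be explained by a sequential execution. The problem is intractable in general. For \emph{unambiguous} histories, in which no value is inserted twice, Lee and Mathur gave $O(n\log n)$ time monitors for sets, stacks, queues and priority queues, and left double-ended queues (deques) as future work.

We improve their bound and settle the case of deques. Our upper bounds are deterministic and hold on a word RAM, for unambiguous histories whose events are listed in time order and whose values carry $O(\log n)$-bit identifiers. Other inputs need to be sorted first. We monitor stacks and priority queues in optimal $O(n)$ time, with peeks and emptiness checks allowed and with priorities accessed only by comparisons. A deque has six methods, namely push, pop and peek at each end. We show that deque histories that omit any one of the six can also be monitored in $O(n)$ time. With all six methods, monitoring unambiguous histories is \NP-complete, even if every value is peeked at most once.
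\end{abstract}

\section{Introduction}

Clients of a concurrent data structure usually rely on linearizability~\cite{HW}: each operation should appear to take effect at a single instant between its call and its return. Testing tools check this guarantee one execution at a time. They must therefore solve the \emph{linearizability monitoring} problem, which is to decide whether a given history of $n$ operations is linearizable.

Gibbons and Korach~\cite{GK} proved that monitoring is \NP-complete for registers, and that it becomes tractable when no value is written twice. This \emph{unambiguity} restriction is easy to enforce in a test, and it has led to polynomial time monitors for several other data types~\cite{GBP,AGJKM}. Lee and Mathur~\cite{LM} obtained $O(n\log n)$ time for unambiguous sets, stacks, queues and priority queues, including peek operations and operations that find the structure empty. Their result raises two questions. First, their stack and priority queue monitors use segment trees, and so pay a logarithmic factor even when the events are already in time order. Is that factor necessary? Second, does tractability extend to the deque, which generalizes both the stack and the queue and which they list as future work?

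We answer both questions. All our results concern unambiguous histories. The time bounds assume time-ordered events, integer value identifiers and a word RAM (Section~\ref{sec:model}). As our first contribution, \con1 \emph{we monitor stack and priority queue histories in $O(n)$ time}. We keep the decrease-and-conquer criteria of~\cite{LM} for these types and evaluate them in constant amortized time per operation.

Deques need a different approach, and their complexity turns on one kind of value. A value makes a \emph{U-turn} at an end if it is pushed and popped at that end and is peeked at the opposite end. As our second contribution, \con2 \emph{we monitor deque histories in $O(n)$ time whenever all U-turns are at the same end}. This covers stacks, queues, deques without peeks, and every deque interface that lacks one of the six methods. The idea is that values confined to one end act as two stacks, which make the ends unavailable at certain times. The other values must be scheduled in the time that remains, and we show that a greedy rule with a suitable tie-break does this correctly.

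The restriction on U-turns cannot be dropped unless $\textsf{P}=\NP$. As our third contribution, \con3 \emph{we prove that monitoring unambiguous deque histories is \NP-complete}. Together, \con2 and \con3 determine the complexity for every subset of the deque methods.

\section{Preliminaries}

\subsection{Histories and Sequential Specifications}

\para{Histories} An \emph{operation} $o$ has a process, a method, a value, and rational invocation and response times $\mathsf{inv}(o)<\mathsf{res}(o)$. A \emph{history} $H$ is a finite set of operations in which those of any one process do not overlap. The number of processes is not bounded. We write $H-v$ for $H$ without the operations of the value $v$. The history is \emph{linearizable} if its operations can be given distinct points in their open intervals $(\mathsf{inv}(o),\mathsf{res}(o))$ such that the resulting sequence is legal for the data type.

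\para{Data types} The state of a \emph{deque} is a list, initially empty, with ends $L$ and $R$. For an end $S$ we write $\bar S$ for the other end. The operation $\push_S(v)$ adds $v$ at end $S$. The operations $\peek_S(v)$ and $\pop_S(v)$ are legal when $v$ is the element at end $S$, and $\pop_S(v)$ removes it. These three are the \emph{$S$-operations}. A \emph{stack} is a deque used at one end, and a \emph{queue} is a deque used through $\push_L,\peek_R,\pop_R$. In a \emph{priority queue} the values are totally ordered and $\enq(v)$ adds $v$. Here $\peek(v)$ and $\deq(v)$ are legal when $v$ is the greatest value present, and $\deq(v)$ removes it. Every type also has a valueless operation $\emp$, which is legal in the empty state and models failed peeks and removals.

These are \emph{container} types in the sense of~\cite{LM}: deleting all operations of a value from a legal sequence leaves a legal sequence.

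\subsection{The Unambiguity Restriction and the Cost Model}\label{sec:model}

A history is \emph{unambiguous} if each of its values has exactly one adding operation ($\push$ or $\enq$) and at most one removing operation ($\pop$ or $\deq$). There may be any number of peeks and $\emp$ operations.

A history is \emph{presorted} if it is given as the list of its $2n$ invocation and response events in time order, and each value has an $O(\log n)$-bit integer identifier. At equal times, responses are listed first. Identifiers let us group operations by value using radix sort. They are unrelated to priorities, which we access only by unit-cost comparisons. Our algorithms are deterministic and run on a RAM with $\Theta(\log n)$-bit words. A history with arbitrary comparable timestamps and values can be presorted in $O(n\log n)$ time.

\section{Standardizing Unambiguous Histories}\label{sec:standard}

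This section restates the preprocessing of~\cite[Section~4]{LM} in a discrete form, and adds two steps needed for deques: removing negligible values and tightening to allowed cells.

\para{Matching} For every value that is never removed we add a removing operation. The added operations overlap one another and follow all original ones. For deques they are all $\pop_L$. Any final state can be emptied by these operations, so linearizability is unchanged. From now on every value is added once and removed once, and $n$ includes the added operations.

\para{Cells and windows} Number the events $1,\dots,2n$. \emph{Cell} $c\in\{0,\dots,2n\}$ is the gap after the first $c$ events. An operation invoked at event $i$ and answered at event $j$ has the \emph{window} $W(o)=[\lo(o),\hi(o)]=[i,j-1]$. No window contains $0$ or $2n$. A \emph{run} is an ordering of the operations with cells $t(o)\in W(o)$ that are nondecreasing along the ordering. An ordering admits such cells iff it puts $o$ before $o'$ whenever $\mathsf{res}(o)\le\mathsf{inv}(o')$: give each operation the largest $\lo$ seen so far. Hence a history is linearizable iff it has a legal run, and we may work with windows alone.

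\para{Clear cells} For a value $v$, let $d(v)$ be the least $\hi(o)$ and $r(v)$ the greatest $\lo(o)$ over its operations. Its \emph{critical interval} is $C_v=\{c: d(v)<c<r(v)\}$. In every legal run, $v$ is present throughout $C_v$. A cell is \emph{clear} for $H$ if it lies in no critical interval of $H$. A \emph{break at $c$} of a legal run is a position where the state is empty, all earlier operations have cells at most $c$, and all later ones have cells at least $c$.

\begin{lemma}\label{lem:split}
A linearizable history without $\emp$ operations has a legal run with a break at every clear cell.
\end{lemma}

Call a value \emph{negligible} if some clear cell lies in all its windows. Its critical interval is then empty. By Lemma~\ref{lem:split}, its operations can be inserted consecutively at a break. So can an $\emp$ operation whose window contains a clear cell, and any other $\emp$ operation cannot be linearized. We therefore reject if the window of some $\emp$ operation has no clear cell. Otherwise we delete all $\emp$ operations and negligible values, keeping the numbering of cells. The resulting history is \emph{standardized}, and it is linearizable iff the input is. Prefix sums carry out these tests in $O(n)$ time.

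\para{Tightening} Suppose each operation may use only certain \emph{allowed} cells, which include $0$ and $2n$. Consider a value with adding operation $o^+$ and removing operation $o^-$. Round $\lo(o^+)$ up to an allowed cell. For each peek $o$, raise $\lo(o)$ to at least $\lo(o^+)$ and round it up. Then raise $\lo(o^-)$ to at least all of these and round it up. Symmetrically, lower the upper ends, starting with $o^-$ and finishing with $o^+$. Reject if a window becomes empty. Otherwise all endpoints are allowed cells, and every operation $o$ of the value satisfies
\begin{equation}\label{eq:tight}
\lo(o^+)\le\lo(o)\le\lo(o^-),\qquad \hi(o^+)\le\hi(o)\le\hi(o^-).
\end{equation}
No choice of allowed cells with $t(o^+)\le t(o)\le t(o^-)$ is lost. For stacks and priority queues all cells are allowed, and tightening then changes neither $d(v)$ nor $r(v)$.

\section{Data Structures for Intervals}\label{sec:ds}

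The next lemma replaces the segment trees and interval trees of~\cite{LM}. Its proof cuts each interval into a constant number of pieces. Each piece either belongs to a nested family, in which only the longest members matter, or is short enough for table lookup.

\begin{lemma}\label{lem:ds}
Let $\mathcal C$ and $\mathcal W$ be families of $O(n)$ intervals of cells, where the members of $\mathcal C$ have distinct left endpoints and distinct right endpoints. Each of the following takes $O(n)$ time in total.
\begin{enumerate}
\item[(a)] Under online deletions from $\mathcal C$, maintain $\min(2,\cov(c))$ for every cell $c$ and report its changes. Here $\cov(c)$ is the number of remaining members that contain $c$.
\item[(b)] Under online marking of cells, each at most once, report every member of $\mathcal W$ when it first contains a marked cell.
\item[(c)] Given distinct weights on $\mathcal C$, accessed by comparisons, find for every cell the heaviest member containing it.
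\end{enumerate}
\end{lemma}

The nonempty critical intervals satisfy the hypothesis on $\mathcal C$, since the endpoints of $C_v$ are determined by events of $v$.

\section{The \texttt{stack} data structure}\label{sec:stack}

Following~\cite[Section~6]{LM}, call $v$ \emph{potentially bottom} in $H$ if every window of $v$ contains a cell that is clear for $H-v$. The following criterion is due to Lee and Mathur. We include a short proof for our discrete setting.

\begin{lemma}[\cite{LM}]\label{lem:stack}
Let $H$ be a nonempty tightened stack history without $\emp$ operations. If $H$ is linearizable, it has a potentially bottom value. If $v$ is potentially bottom, then $H$ is linearizable iff $H-v$ is.
\end{lemma}

The monitor deletes potentially bottom values for as long as it can, and accepts iff nothing remains. To find these values, observe that a cell $c\in C_v$ is clear for $H-v$ iff $\cov(c)\le1$, while a cell $c\notin C_v$ is clear for $H-v$ iff $\cov(c)=0$. In particular we never need to know which value covers a cell.

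Split each window $W(o)$ of $v$ into the \emph{inner} part $W(o)\cap C_v$ and at most two \emph{outer} parts. Maintain the critical intervals by Lemma~\ref{lem:ds}(a). Store the inner parts in one instance of Lemma~\ref{lem:ds}(b), which marks $c$ once $\cov(c)\le1$. Store the outer parts in another, which marks $c$ once $\cov(c)=0$. A remaining value is potentially bottom exactly when each of its operations has had a part reported. A counter per value detects this and puts the value on a work list. Further deletions keep it potentially bottom, so the list can be processed in any order. The work outside Lemma~\ref{lem:ds} is constant per operation.

\begin{theorem}\label{thm:stack}
Presorted unambiguous stack histories can be monitored in $O(n)$ time. \con1
\end{theorem}

\section{The \texttt{priority-queue} data structure}\label{sec:pq}

Let $h(c)$ be the greatest value whose critical interval contains $c$, or $-\infty$ if there is none. The criterion of~\cite[Section~8]{LM} then reads as follows.

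\begin{lemma}[\cite{LM}]\label{lem:pq}
A tightened priority queue history without $\emp$ operations is linearizable iff $\min_{c\in W(o)}h(c)\le v$ for every $\peek$ or $\deq$ operation $o$ of every value $v$.
\end{lemma}

Lemma~\ref{lem:ds}(c) computes $h$ without sorting the priorities. An array of comparable keys can be preprocessed in linear time to answer range-minimum queries in constant time~\cite{BF}. One query per operation then checks the criterion.

\begin{theorem}\label{thm:pq}
Presorted unambiguous priority queue histories can be monitored in $O(n)$ time, using $O(n)$ comparisons of priorities. \con1
\end{theorem}

\section{The \texttt{deque} data structure}\label{sec:deque}

\subsection{Local and crossing values}

A value is \emph{$S$-local} if all its operations are $S$-operations, and \emph{crossing} if it has operations at both ends. Its \emph{lifetime} in a sequence extends from its push to its pop.

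\begin{lemma}\label{lem:seq}
Consider a sequence of deque operations without $\emp$, in which each value has one push, followed by its peeks and then one pop. The sequence is legal iff:
\begin{enumerate}
\item[(i)] for each end $S$, the operations of the $S$-local values form a legal stack sequence;
\item[(ii)] no $S$-operation of a crossing value lies in the lifetime of an $S$-local value; and
\item[(iii)] the crossing values have a total order such that, whenever $x$ comes before $y$, every $S$-operation of $x$ precedes every $S$-operation of $y$, for both ends $S$.
\end{enumerate}
\end{lemma}

Let $H$ be a standardized deque history. Let $H_S$ consist of the operations of its $S$-local values, and let $F_S$ be the set of cells that are clear for $H_S$. These are the cells in which crossing values can use end $S$.

\begin{definition}[Placement]
A \emph{placement} is a total order of the crossing values together with a cell $t(o)\in W(o)\cap F_S$ for each of their $S$-operations $o$, subject to two conditions. First, $t(o^+)\le t(o)\le t(o^-)$ within each value. Second, $t(o)\le t(o')$ whenever $o$ and $o'$ are at the same end and the value of $o$ comes before that of $o'$.
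\end{definition}

\begin{lemma}\label{lem:place}
$H$ is linearizable iff $H_L$ and $H_R$ are linearizable and a placement exists.
\end{lemma}

We now tighten the crossing values, allowing the cells of $F_S$ for $S$-operations. For these values, $d$ and $r$ refer from here on to the tightened windows. Let $d_S(x)$ be the least $\hi(o)$ and $r_S(x)$ the greatest $\lo(o)$ over the $S$-operations of $x$. Both lie in $F_S$. By~\eqref{eq:tight}, $d(x)=d_S(x)$ if $x$ is pushed at $S$, and $r(x)=r_S(x)$ if $x$ is popped at $S$. For crossing values $x\ne y$, define
\[
x\prec y\quad\text{iff}\quad d_L(x)<r_L(y)\ \text{ or }\ d_R(x)<r_R(y).
\]
The order of every placement extends $\prec$, so we reject if $\prec$ has a cycle. Otherwise let $\preceq$ be its reflexive transitive closure. Note that $x\prec y$ implies $d(x)<r(y)$.

\subsection{From placements to rounds}\label{sec:rounds}

Assume for the rest of this section that there is no U-turn at $R$. The other case is its mirror image. The $\pop_L$ operations added in Section~\ref{sec:standard} preserve this assumption. Each crossing value then has one of three \emph{classes}:
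\begin{center}
\begin{tabular}{lccc}
\toprule
class & 1 & 2 & 3\\
\midrule
pushed at & $L$ & $L$ & $R$\\
popped at & $R$ & $L$ & $L$\\
\bottomrule
\end{tabular}
\end{center}

Acyclicity of $\prec$ does not suffice for a placement. If $F_L$ and $F_R$ alternate, for example, each value of class~2 needs its own stretch of $F_R$ for its peeks, and there may be too few stretches. We therefore divide time into rounds. A round serves some values of class~1, then at most one of class~2, then some of class~3.

\para{Gates} A cell $c\in F_L$ is \emph{live} if there are no $x\preceq y$ with $d(y)<c<r(x)$. Partition the live cells into \emph{gates} by joining consecutive live cells $c<c'$ whenever $[c,c']\cap F_R=\varnothing$. In increasing order, the gates are $G_0=\{0\},G_1,\dots,G_M=\{2n\}$. They have two properties.
\begin{enumerate}
\item[(G1)] If $|G_i|\ge2$, then $[\min G_i,\max G_i]$ contains no cell of $F_R$.
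\item[(G2)] For $i\ge1$, the interval $[\max G_{i-1},\min G_i]$ contains a cell of $F_R$.
\end{enumerate}
\emph{Round} $i$ will start at gate $i-1$ and finish at gate $i$. The first and last rounds available to $x$ are
\[
a(x)=\min\{i: r(x)\le\max G_i\},\qquad b(x)=\max\{i:\min G_{i-1}\le d(x)\}.
\]
Both lie in $\{1,\dots,M\}$. An edge $x\prec y$ has weight $w(x,y)=1$ if $\cls(x)>\cls(y)$ or both classes are~2, and weight $0$ otherwise.

\begin{definition}[Schedule]
A \emph{schedule} gives each crossing value a round $\sigma(x)\in[a(x),b(x)]$, such that values of class~2 get distinct rounds and $\sigma(x)+w(x,y)\le\sigma(y)$ for every edge $x\prec y$.
\end{definition}

\begin{lemma}\label{lem:rounds}
Suppose $H$ has no U-turn at $R$ and $\prec$ is acyclic. Then a placement exists iff a schedule exists.
\end{lemma}

\subsection{Linearizability monitoring with U-turns at one end}

For $x\preceq z$, let $w^*(x,z)$ be the greatest weight of a $\prec$-path from $x$ to $z$. Define
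\[
b^*(x)=\min_{x\preceq z}\bigl(b(z)-w^*(x,z)\bigr),\qquad
\kappa(x)=\min\{d(z): x\preceq z,\ \cls(z)=1\},
\]
where $\min\varnothing=\infty$. The \emph{key} of a class-2 value $x$ is the pair $(b^*(x),\kappa(x))$, ordered lexicographically. The first component is a deadline propagated along the edges. The second matters because a value left to its last round delays its successors, and $\kappa$ measures how harmful that delay is.

A path from a class-2 value to another value of class~1 or~2 has positive weight. So $b^*(x)<b^*(y)$ for distinct class-2 values $x\preceq y$, and the order required by Algorithm~\ref{alg:greedy} exists.

\begin{algorithm}[ht]
\caption{Scheduling the crossing values}\label{alg:greedy}
choose a topological order of $\prec$ in which the class-2 values have nondecreasing keys\;
\ForEach{crossing value $x$ in this order}{
$\tau(x)\gets\max\bigl(\{a(x)\}\cup\{\tau(z)+w(z,x): z\prec x\}\bigr)$\;
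\If{$\cls(x)=2$}{$\tau(x)\gets$ the least round $\ge\tau(x)$ not given to an earlier class-2 value\;}
\lIf{$\tau(x)>b(x)$}{\Return false}
}
\Return true\;
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Under the hypotheses of Lemma~\ref{lem:rounds}, Algorithm~\ref{alg:greedy} returns true iff a schedule exists.
\end{lemma}

The relation $\prec$ can have quadratically many edges, but it need not be built explicitly.

\begin{lemma}\label{lem:time}
Testing $\prec$ for cycles, computing the gates and keys, and running Algorithm~\ref{alg:greedy} take $O(n)$ time.
\end{lemma}

The monitor standardizes $H$ and checks $H_L$ and $H_R$ by Theorem~\ref{thm:stack}. It computes $F_L$ and $F_R$ by prefix sums, and tightens the crossing values using arrays of next and previous allowed cells. It then tests $\prec$ for cycles and runs Algorithm~\ref{alg:greedy}. Lemmas~\ref{lem:place}, \ref{lem:rounds}, \ref{lem:greedy} and~\ref{lem:time} give the following.

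\begin{theorem}\label{thm:deque}
Presorted unambiguous deque histories in which all U-turns are at the same end can be monitored in $O(n)$ time. \con2
\end{theorem}

\section{Intractability of Unrestricted \texttt{deque} Monitoring}\label{sec:hard}

\subsection{Job systems}

Local values can force the two ends to be available in alternating phases. U-turns at $L$ then compete for odd starting phases and U-turns at $R$ for even ones, like jobs on two machines. Timing within a phase couples the machines. The following problem captures this behavior.

\begin{definition}[Job system]
A \emph{job system} consists of a number $N$, a set of jobs and a set of links. A job $x$ has a \emph{length} $\lambda(x)\in\{0,1\}$ and a nonempty \emph{range} $\{\fst(x),\fst(x)+2,\dots,\lst(x)\}\subseteq\{1,\dots,N-2\}$. A \emph{link} $x\lk{h}y$ joins distinct jobs and has an integer label $h$. We require:
\begin{enumerate}
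\item[(J1)] $0\le h-\lst(x)\le\lambda(x)+1$ and $0\le h-\fst(y)\le\lambda(y)+1$;
\item[(J2)] $\fst(y)<\lst(x)+\lambda(x)$ and $\fst(x)<\lst(x)$;
\item[(J3)] links with the same label have the same target.
\end{enumerate}
A \emph{solution} gives each job a position $p(x)$ in its range, such that jobs of length~1 have distinct positions and no link $x\lk{h}y$ has both $p(x)=\lst(x)$ and $p(y)=\fst(y)$.
\end{definition}

\begin{lemma}\label{lem:encode}
From a job system one can construct, in time polynomial in its size and in $N$, an unambiguous deque history that is linearizable iff the system has a solution. The history has no $\emp$ operation and at most one peek per value.
\end{lemma}

\subsection{Simulating a formula}

\para{Bundles and wires} A \emph{bundle} on positions $s_1<\dots<s_k$ of equal parity consists of $k$ jobs of length~1, each with $\fst=s_1$ and $\lst=s_k$. It \emph{owns} these $k$ positions. Our construction will force the jobs of each bundle onto the positions it owns. A \emph{wire} is a bundle on two positions, possibly far apart, and we identify it with one distinguished job. Its other job has no links. A \emph{helper} is a job of length~0 whose range has two positions. A wire or helper is \emph{on} if it is at its last position. A link between two such jobs says that if the source is on, then so is the target.

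\para{Gadgets} Table~\ref{tab:gadgets} lists six gadgets. All numbers in it are offsets from a base position. An input $X{:}k$ is a wire whose last position is $k$, and an output $Y{:}k$ is a wire whose first position is $k$. The helpers $z_k$ and $z'_k$ have range $\{k,k+2\}$.

\begin{table}[ht]
\centering\small
\caption{Gadgets. The last column is the condition imposed on which wires are on.}\label{tab:gadgets}
\begin{tabular}{llllll}
\toprule
& Inputs & Outputs & Local bundle & Links & Condition\\
\midrule
\textsc{Move} & $X{:}1$ & $Y{:}0$ & & $X\lk1Y$ & $X\Rightarrow Y$\\[3pt]
\textsc{Swap} & $X{:}0$ & $Y{:}3$ & & $X\lk0z_0\lk2z_1\lk3z_2\lk5Y$ & $X\Rightarrow Y$,\\
& $X'{:}1$ & $Y'{:}2$ & & $X'\lk1z'_1\lk4Y'$ & $X'\Rightarrow Y'$\\[3pt]
\textsc{Copy} & $X{:}2$ & $Y{:}1$ & & $X\lk2Y$ & $X\Rightarrow Y\wedge Y'$\\
& & $Y'{:}3$ & & $X\lk3z_2\lk4Y'$ &\\[3pt]
\textsc{Guess} & & $Y{:}1$ & $x,x'$ & $x\lk2Y$ & $Y\vee Y'$\\
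& & $Y'{:}3$ & on $0,2$ & $x'\lk3z_2\lk4Y'$ &\\[3pt]
\textsc{And} & $X{:}0$ & $Y{:}4$ & $y,y',y''$ & $X\lk0z_0\lk2y\lk5Y$ & $X\wedge X'\Rightarrow Y$\\
& $X'{:}2$ & & on $1,3,5$ & $X'\lk3y'\lk5Y$ &\\[3pt]
\textsc{Test} & $X{:}1$ & & $u$ on $0$ & $X\lk1u$ & $\neg X$\\
\bottomrule
\end{tabular}
\end{table}

We lay out gadgets from left to right. The wires of each parity that have started and not yet ended are kept in last-in-first-out order, so they form two stacks. \textsc{Move} transfers the top of one stack to the other, and \textsc{Swap} exchanges the two tops. These two gadgets can route any wires to the remaining four, which evaluate a formula.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula one can construct in polynomial time a job system, with $N$ polynomially bounded, that has a solution iff the formula is satisfiable.
\end{lemma}

A legal run is a certificate that can be checked in polynomial time. With Lemmas~\ref{lem:encode} and~\ref{lem:sat}, this gives the following.

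\begin{theorem}\label{thm:hard}
Linearizability monitoring for unambiguous deque histories is \NP-complete, even without $\emp$ operations and with at most one peek per value. \con3
\end{theorem}

A U-turn at $L$ uses $\push_L$, $\peek_R$ and $\pop_L$, and a U-turn at $R$ uses the other three methods. Theorems~\ref{thm:deque} and~\ref{thm:hard} therefore cover every interface.

\begin{corollary}[Dichotomy]
Fix $\mathcal M\subseteq\{\push_L,\push_R,\pop_L,\pop_R,\peek_L,\peek_R\}$. Monitoring presorted unambiguous deque histories over $\mathcal M\cup\{\emp\}$ is \NP-complete if $|\mathcal M|=6$, and takes $O(n)$ time otherwise.
\end{corollary}

\section{Related Work and Discussion}

\para{Monitoring with distinct values} For histories without peeks, Gibbons, Bruno and Phillips~\cite{GBP} gave an $O(n)$ test for queues and an $O(n\log n)$ test for priority queues. Abdulla et al.~\cite{AGJKM} gave an $O(n^2)$ monitor for stacks and an $O(n\log n)$ monitor for queues, also without peeks. Their stack monitor splits a history at what we call clear cells. They also monitor sets and multisets in $O(n)$ time without assuming unambiguity, which is why we do not treat sets.

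\para{Monitoring with few processes} Lee and Mathur~\cite{LMfpt} showed that monitoring arbitrary histories of stacks, queues, priority queues and other types is fixed-parameter tractable in the number of processes. Our upper bounds need unambiguity but do not depend on that number. Our hardness proof uses unboundedly many processes.

\para{Techniques} The proof of Lemma~\ref{lem:ds} uses the familiar combination of logarithmic blocks and table lookup, as in~\cite{GT,BF}. For weights that can be sorted in linear time, part~(c) appears in work of Eppstein and Muthukrishnan~\cite{EM}. Lemma~\ref{lem:seq} is related to the description of deque executions without peeks by plane drawings~\cite{ABBBG}. Propagating deadlines along precedence constraints before scheduling greedily is a classical idea; see~\cite{GJ}.

\subsection{Detailed comparison with Lee and Mathur~\cite{LM}}

Standardization, critical intervals, the decrease-and-conquer scheme, and Lemmas~\ref{lem:stack} and~\ref{lem:pq} come from~\cite{LM}. For stacks and priority queues, our contribution is the running time on presorted input. Their set and queue monitors are already essentially linear after sorting. If timestamps must be sorted by comparisons, all our upper bounds become $O(n\log n)$. In that model the gain over~\cite{LM} is the extension to deques with U-turns at one end, together with the hardness result. We have not implemented our monitors and make no claim about their practical speed.

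\subsection{General classes of data types}

Emmi and Enea~\cite{EE} proposed a polynomial time monitor for unambiguous histories of all \emph{collection types}, and errors in the proof were later found~\cite{LM,AGJKM}. Theorem~\ref{thm:hard} limits the hypotheses from which such a general result could follow. The deque is a container type and is invariant under renaming of values. Moreover, the proof of Lemma~\ref{lem:seq} shows that legality of the sequences considered there can be checked on pairs of values. Unless $\textsf{P}=\NP$, these properties and unambiguity together do not imply tractability. We do not make a claim about the formal class defined in~\cite{EE}.

\section{Conclusions and Future Work}

Presorted unambiguous histories of stacks, queues, priority queues, and deques with U-turns at only one end can be monitored in linear time. Allowing U-turns at both ends makes the problem \NP-complete. It remains to determine whether the linear bounds can be attained without table lookup, and whether unambiguous deque monitoring is fixed-parameter tractable in the number of U-turns at the end that has fewer of them.

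\begin{thebibliography}{99}\small
\bibitem{AGJKM} P.~A. Abdulla, S.~Grahn, B.~Jonsson, S.~Krishna and O.~S. Mishra. Efficient linearizability monitoring. \emph{Proc. ACM Program. Lang.} 9(PLDI), 2025. arXiv:2509.17795.
\bibitem{ABBBG} C.~Auer, C.~Bachmaier, F.~J. Brandenburg, W.~Brunner and A.~Glei{\ss}ner. Plane drawings of queue and deque graphs. In \emph{Graph Drawing}, 2010.
\bibitem{BF} M.~A. Bender and M.~Farach-Colton. The LCA problem revisited. In \emph{LATIN}, 2000.
\bibitem{EE} M.~Emmi and C.~Enea. Sound, complete, and tractable linearizability monitoring for concurrent collections. \emph{Proc. ACM Program. Lang.} 2(POPL), 2018.
\bibitem{EM} D.~Eppstein and S.~Muthukrishnan. Internet packet filter management and rectangle geometry. In \emph{SODA}, 2001. arXiv:cs/0010018.
\bibitem{GT} H.~N. Gabow and R.~E. Tarjan. A linear-time algorithm for a special case of disjoint set union. \emph{J. Comput. Syst. Sci.} 30(2), 1985.
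\bibitem{GJ} M.~R. Garey and D.~S. Johnson. Scheduling tasks with nonuniform deadlines on two processors. \emph{J. ACM} 23(3), 1976.
\bibitem{GBP} P.~B. Gibbons, J.~L. Bruno and S.~Phillips. Black-box correctness tests for basic parallel data structures. \emph{Theory Comput. Syst.} 35, 2002.
\bibitem{GK} P.~B. Gibbons and E.~Korach. Testing shared memories. \emph{SIAM J. Comput.} 26(4), 1997.
\bibitem{HW} M.~P. Herlihy and J.~M. Wing. Linearizability: a correctness condition for concurrent objects. \emph{ACM Trans. Program. Lang. Syst.} 12(3), 1990.
\bibitem{LM} Z.~H. Lee and U.~Mathur. Efficient decrease-and-conquer linearizability monitoring. \emph{Proc. ACM Program. Lang.} 9(OOPSLA2), Article 345, 2025. arXiv:2410.04581.
\bibitem{LMfpt} Z.~H. Lee and U.~Mathur. Fixed parameter tractable linearizability monitoring. \emph{Proc. ACM Program. Lang.} 10(PLDI), Article 237, 2026. arXiv:2509.05586.
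\end{thebibliography}

\appendix

\section{Proofs from Sections~\ref{sec:standard} and~\ref{sec:ds}}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $0=c_0<\dots<c_k=2n$ be the clear cells. Put $v$ in group $i$ if $c_{i-1}<r(v)\le c_i$. Since $c_{i-1}$ is clear, $d(v)\ge c_{i-1}$. Thus every window of $v$ meets $[c_{i-1},c_i]$.

Restrict a legal run to group $i$, and move each cell to the nearest cell of $[c_{i-1},c_i]$. This keeps cells nondecreasing and inside their windows. The restricted sequence is legal by the container property, and it ends in the empty state. Concatenating the groups gives a legal run with a break at $c_i$ after the first $i$ groups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
Assume $n\ge2$. Divide the cells into \emph{blocks} of $B=\lceil(\log_2n)/4\rceil$ cells. Build a complete binary tree over the blocks, padding as needed. An interval is \emph{short} if it lies in one block. Any other interval is a disjoint union of a block suffix, a possibly empty run of whole blocks, and a block prefix. A run of one block is a prefix of a leaf. A longer run splits, at the lowest common ancestor of its end blocks, into a suffix of the left child and a prefix of the right child. This gives at most four \emph{pieces}, found in constant time with a table of most significant bits.

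The pieces that are prefixes of a given block form a nested family, which we call a \emph{chain}. So do the suffixes of a block, the prefixes of a tree node, and the suffixes of a tree node. The \emph{units} of a block chain are the cells of the block. The units of a tree chain are the blocks below the node. Summed over all chains, there are $O(n+(n/B)\log n)=O(n)$ units. Using radix sort, we store each chain as a doubly linked list ordered by length. All other tables below are indexed by at most $2B$ bits and are built in $O(n)$ time.

(a) Call $\min(2,k)$ the truncation of $k$. In a chain, the truncated number of pieces containing a unit is determined by the two longest pieces. After a deletion, the units at which it changes can be listed in time proportional to their number, plus a constant. It changes at most twice per unit.

For the short intervals of a block, keep two $B$-bit masks of the remaining left and right endpoints. As endpoints are distinct, the number of these intervals containing $c$ is the number of left bits at positions at most $c$, minus the number of right bits at positions below $c$. A table maps the two masks to the masks of cells with count at least one and at least two. Comparing old and new masks lists the changes in constant time each.

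Each block keeps the sum of its truncated counts over all tree chains. When the truncation of this sum changes, which happens at most twice, we visit its $B$ cells. Each cell keeps the sum of four truncated counts: that of its block, those of its two block chains, and that of the short intervals. The truncation of this sum is $\min(2,\cov(c))$. The total work is $O(n)$.

(b) When a cell is marked, remove from each of its two block chains the longest piece, for as long as that piece contains the cell. If it is the first marked cell of its block, do the same in every tree chain that has this block as a unit. Report an interval when its first piece is removed. The cost is linear in the number of units and pieces.

Divide the short intervals of each block into batches of $B$, with at most one smaller batch. There are $O(n/B)$ batches in all. For each batch, a sweep in $O(B)$ time computes for every cell of the block the mask of members containing it. Keep also the mask of unreported members. A marked cell intersects these two masks in each batch of its block. This costs $O(B)$ per batch in total.

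(c) Sweep each chain from its far end towards the common endpoint of its pieces, keeping a running maximum. This finds the heaviest piece containing each unit. Combine the results for each block and then for each cell.

For the short intervals, sweep each block from left to right. Among the intervals containing the current cell, keep those for which no heavier one ends later. Their weights decrease as their right endpoints increase. Store them by right endpoint, with a $B$-bit mask that gives predecessors and successors by table lookup. A new interval is discarded if its successor is heavier. Otherwise it is inserted, and its predecessor is deleted for as long as that predecessor is lighter. An interval is also deleted when the sweep passes its end. The first stored interval is the heaviest short one at the current cell. Each interval is inserted and deleted at most once, so time and comparisons are $O(n)$.
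\end{proof}

\section{Proofs from Sections~\ref{sec:stack} and~\ref{sec:pq}}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
In a legal run, no other value is present at any operation of the value pushed first. That value is therefore potentially bottom.

If $H$ is linearizable, then so is $H-v$. Conversely, let $v$ be potentially bottom, and take a run of $H-v$ from Lemma~\ref{lem:split}. Insert each operation of $v$ at the break in the first cell of its window that is clear for $H-v$. By~\eqref{eq:tight}, ties can be ordered so that the push is first and the pop last. The resulting run is legal, with $v$ at the bottom throughout its lifetime.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pq}]
No greater value is present at a $\peek$ or $\deq$ of $v$, which gives necessity.

For sufficiency, let $v$ be the least value. The condition still holds in $H-v$, which is linearizable by induction. Take a run of $H-v$ from Lemma~\ref{lem:split}. Each $\peek$ or $\deq$ window of $v$ contains a cell that is clear for $H-v$. Insert the operation at the break in the first such cell, with $\deq$ last in case of a tie. Insert $\enq(v)$ at the beginning of the first cell of its window. By~\eqref{eq:tight}, the operations of $v$ are correctly ordered. Since $v$ is least, its presence affects no other operation.
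\end{proof}

\section{Proofs from Section~\ref{sec:deque}}

\subsection{Local and crossing values}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
If $y$ is pushed at $S$ during the lifetime of $x$, then $y$ is nearer to $S$ than $x$ while both are present. An operation at an end is legal iff no other present value is nearer to that end. So the sequence is legal iff every such pair satisfies:
\begin{enumerate}
\item[(P1)] no $S$-operation of $x$ lies in the lifetime of $y$;
\item[(P2)] no $\bar S$-operation of $y$ lies in the lifetime of $x$.
\end{enumerate}

Suppose the sequence is legal. The container property gives (i). For (ii), let $x$ be $S$-local, and suppose a crossing value $y$ has an $S$-operation in the lifetime of $x$. If $x$ was pushed after $y$, then (P1) fails with the roles exchanged. If $y$ was pushed after $x$ at $\bar S$, then (P2) fails for that end. If $y$ was pushed after $x$ at $S$, then (P1) applied to the pop of $x$ puts the lifetime of $y$ inside that of $x$. An $\bar S$-operation of $y$ then violates (P2).

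For (iii), order the crossing values by their pushes. Pairs with disjoint lifetimes satisfy the condition. Let $y$ be pushed at $S$ during the lifetime of $x$. By (P2), all $\bar S$-operations of $y$ follow the pop of $x$. There is at least one, so $y$ outlives $x$. By (P1), all $S$-operations of $x$ then precede the push of $y$.

Conversely, assume (i)--(iii), and let $y$ be pushed at $S$ during the lifetime of $x$. Suppose $y$ is $S$-local. Then (P2) is vacuous. Condition (P1) is vacuous if $x$ is $\bar S$-local, follows from (i) if $x$ is $S$-local, and follows from (ii) if $x$ is crossing.

Suppose instead that $y$ is crossing. By (ii), $x$ is not $S$-local. If $x$ is $\bar S$-local, then (P1) is vacuous and (ii) gives (P2). If $x$ is crossing, it comes before $y$ in the order of (iii), since otherwise an operation of $y$ would precede the push of $x$. All $S$-operations of $x$ thus precede the push of $y$, which gives (P1). The pop of $x$ is then an $\bar S$-operation, so it precedes all $\bar S$-operations of $y$. This gives (P2).
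\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
A legal run restricts to legal runs of $H_L$ and $H_R$. By Lemma~\ref{lem:seq}(ii) and (iii), it also gives a placement.

Conversely, take runs of $H_L$ and $H_R$ from Lemma~\ref{lem:split}, and merge them with a placement one cell at a time. In cell $c$, first list the operations of each local run that precede its break at $c$, or all its operations in $c$ if $c$ is not clear for it. Next list the crossing operations, in the order of their values and, within a value, as push, peeks, pop. Finally list the remaining local operations in $c$. Every crossing $S$-operation falls at a break of the run of $H_S$. So all conditions of Lemma~\ref{lem:seq} hold.
\end{proof}

\subsection{From placements to rounds}

We will use the following consequence of (G1) twice.
\begin{enumerate}
\item[(G3)] If $\min G_i\le d(x)<r(y)\le\max G_i$, then $x$ is pushed at $L$ and $y$ is popped at $L$.
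\end{enumerate}
Indeed, the gate then has at least two cells, so neither $d(x)$ nor $r(y)$ lies in $F_R$. We first show how to place the values of a single round.

\begin{lemma}\label{lem:one}
Let $x_1,\dots,x_k$ be crossing values with nondecreasing classes, at most one of class~2, and $x_j\not\prec x_i$ for $i<j$. Let $c\le c'$ be cells of $F_L$ such that $[c,c']$ meets $F_R$, and suppose $c\le d(x_i)$ and $r(x_i)\le c'$ for all $i$. Then these values have a placement in the given order within $[c,c']$.
\end{lemma}

\begin{proof}
Let $\alpha_S$ and $\omega_S$ be the first and last cells of $F_S\cap[c,c']$. Then $\alpha_L\le\alpha_R\le\omega_R\le\omega_L$. Since $d_S(x_i)$ and $r_S(x_i)$ lie in $F_S$, we have $\alpha_S\le d_S(x_i)$ and $r_S(x_i)\le\omega_S$. Also $r_S(x_i)\le d_S(x_j)$ for $i<j$. Put
\[
A_S(i)=\max\bigl(\{\alpha_S\}\cup\{r_S(x_j):j<i\}\bigr),\qquad
Z_S(i)=\min\bigl(\{\omega_S\}\cup\{d_S(x_j):j>i\}\bigr).
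\]
The preceding inequalities give $A_S(i)\le Z_S(i)$, $A_S(i)\le d_S(x_i)$ and $r_S(x_i)\le Z_S(i)$. For an $S$-operation $o$ of $x_i$, set
\[
\early(o)=\max(A_S(i),\lo(o)),\qquad \late(o)=\min(Z_S(i),\hi(o)).
\]
Then $\early(o)\le\late(o)$, and both cells lie in $W(o)\cap F_S\cap[c,c']$. If $o'$ is an $S$-operation of $x_j$ with $j>i$, then
\[
\early(o)\le A_S(j)\le\early(o'),\qquad \late(o)\le Z_S(i)\le\late(o').
\]
Use $\late$ for the pop of the class-2 value and for all operations of class-3 values. Use $\early$ for everything else. The displayed inequalities show that operations of different values at the same end are correctly ordered.

It remains to order the operations within each $x_i$. If $x_i$ has class~1 or~2, all earlier values have class~1 and so satisfy $r_L\le r_R$. Hence $A_L(i)\le A_R(i)$. By~\eqref{eq:tight}, the push of $x_i$ minimizes $\early$ over its operations, and in class~1 the pop maximizes it. If $x_i$ has class~2 or~3, all later values have class~3 and so satisfy $d_R\le d_L$. Hence $Z_R(i)\le Z_L(i)$. By~\eqref{eq:tight}, the pop of $x_i$ maximizes $\late$, and in class~3 the push minimizes it. Together with $\early\le\late$, this gives $t(o^+)\le t(o)\le t(o^-)$ in all three classes.
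\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
($\Rightarrow$) Take a placement. Cut its order between consecutive values $x,y$ whenever $x$ is popped at $L$ and $y$ is pushed at $L$. Associate with the cut the cell $c\in F_L$ of the pop of $x$. Since $x$ has operations at both ends, every operation of a value before the cut has cell at most $c$. Likewise, every operation of a value after the cut has cell at least that of the push of $y$, and so at least $c$. The cell $c$ is live: $d(v)<c<r(u)$ puts $v$ before the cut and $u$ after it, which excludes $u\preceq v$. Add cuts with cells $0$ and $2n$ at the two ends of the order.

Consider the \emph{segment} of values between consecutive cuts, with cells $c\le c'$. Inside it, a value of class~2 or~3 can be followed only by one of class~3. So its classes are nondecreasing and at most one is~2. The segment has an $R$-operation, so $[c,c']$ meets $F_R$.

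Suppose $c=c'$. Then $c\in F_L\cap F_R$, so $c$ lies in no critical interval of a local value. Every crossing value is placed entirely at cells at most $c$ or entirely at cells at least $c$, so its original critical interval also avoids $c$. Thus $c$ is clear for $H$ and the values of the segment are negligible, contrary to standardization. Hence $c<c'$, and by (G1) we have $c\in G_p$ and $c'\in G_q$ with $p<q$.

For $y$ in this segment, define
\[
\sigma(y)=\max\bigl(\{p+1\}\cup\{a(x):x\preceq y\}\bigr).
\]
Every $x\preceq y$ has $r(x)\le c'$, so $p<\sigma(y)\le q$. Clearly $\sigma(y)\ge a(y)$. From $d(y)\ge c$ we get $p+1\le b(y)$. If $a(x)>b(y)$ for some $x\preceq y$, the cells of $G_{b(y)}$ would lie strictly between $d(y)$ and $r(x)$ and would not be live. So $\sigma(y)\le b(y)$.

Later segments receive strictly later rounds. This separates the class-2 values and satisfies all edges between segments. An edge within a segment has weight~$0$, and $\sigma$ is monotone along it. Thus $\sigma$ is a schedule.

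($\Leftarrow$) Given a schedule $\sigma$, order the values by round, then by class, then by a fixed topological order. An edge within a round has weight~$0$, so this order extends $\prec$. Put
\[
c_i=\max\bigl(\{\min G_i\}\cup\{r(x):\sigma(x)\le i\}\bigr)\qquad(0\le i\le M).
\]
Since $a(x)\le\sigma(x)$, we have $c_i\le\max G_i$. Either $c_i=\min G_i$, or $|G_i|\ge2$ and $c_i=r(x)\in F_L\cup F_R$ for some $x$. By (G1), $c_i\in F_L$ in both cases.

Let $\sigma(y)>i$. Then $b(y)>i$, so $d(y)\ge\min G_i$. If $d(y)<c_i$, then $c_i=r(x)$ for some $x$ with $\sigma(x)\le i$. By (G3), $d_L(y)=d(y)<r(x)=r_L(x)$. This means $y\prec x$, contradicting $\sigma(y)>\sigma(x)$. Hence $d(y)\ge c_i$.

By (G2), $[c_{i-1},c_i]$ meets $F_R$. Lemma~\ref{lem:one} therefore places the values of round $i$ within $[c_{i-1},c_i]$. These placements together form a placement of all crossing values.
\end{proof}

\subsection{Correctness of the greedy algorithm}

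The exchange argument rests on the fact that an edge can be violated only when its source is in its last available round.

\begin{lemma}\label{lem:slack}
Let $\sigma$ give each crossing value $z$ a round in $[a(z),b(z)]$, with distinct rounds for class~2. If $x\prec y$ and $\sigma(x)<b(x)$, then $\sigma(x)+w(x,y)\le\sigma(y)$.
\end{lemma}

\begin{proof}
We have $\min G_{b(x)-1}\le d(x)<r(y)\le\max G_{a(y)}$. Hence $\sigma(x)\le b(x)-1\le a(y)\le\sigma(y)$. If $\sigma(x)=\sigma(y)$, then $b(x)-1=a(y)$, and (G3) gives $\cls(x)\le2\le\cls(y)$. The two values share a round, so they are not both of class~2. Thus $w(x,y)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
If the algorithm returns true, then $\tau$ is a schedule. Conversely, suppose a schedule $\sigma$ agrees with $\tau$ on the values processed so far. Let $y$ be the next value, and put $t=\tau(y)$ and $s=\sigma(y)$. By the greedy choice, $t\le s\le b(y)$, so the algorithm does not reject at $y$. Assume $t<s$. We construct a schedule that also agrees with $\tau$ on $y$, which completes the induction.

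In every case we move $y$ to round $t$ and leave the processed values fixed. Edges into $y$ then hold by the choice of $t$. All other values that we move go to later rounds. So only the edges out of those values need to be checked. If $y$ is not of class~2, or no class-2 value has round $t$ in $\sigma$, nothing else needs to move.

Otherwise, let $y'$ be the class-2 value with $\sigma(y')=t$. It is unprocessed, so its key is at least that of $y$, and
\[
s\le b^*(y)\le b^*(y')\le b(y').
\]
Let $D=\{z:y'\preceq z\}$. The values are processed in topological order, so $D$ contains neither $y$ nor any processed value.

\emph{Case 1: $s<b(y')$.} Move $y'$ to round $s$. The edges out of $y'$ hold by Lemma~\ref{lem:slack}.

In the remaining cases $s=b^*(y)=b^*(y')=b(y')$, and therefore $\kappa(y)\le\kappa(y')$.

\emph{Case 2: some class-2 value $z\in D\setminus\{y'\}$ has $\sigma(z)\le s$.} Let $y'\prec z_1\preceq z$. As in the proof of Lemma~\ref{lem:slack}, $\sigma(z)\ge\sigma(z_1)\ge a(z_1)\ge b(y')-1=s-1$. Round $s$ belongs to $y$, so $\sigma(z)=s-1$. Since $z\ne y'$, we have $t<s-1$. Also $b(z)\ge b^*(y')+w^*(y',z)\ge s+1$. Move $y'$ to round $s-1$ and $z$ to round $s$. Neither is then in its last available round, so Lemma~\ref{lem:slack} covers their outgoing edges.

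\emph{Case 3: every class-2 value $z\in D\setminus\{y'\}$ has $\sigma(z)\ge s+1$.} Move every $z\in D$ to round $\max(\sigma(z),\,s+w^*(y',z))$. This is at most $b(z)$, because $s=b^*(y')$. All edges out of members of $D$ stay within $D$, and they hold because both arguments of the maximum satisfy them. The value $y'$ takes the round $s$ vacated by $y$. It remains to show that no other class-2 value of $D$ moves.

Suppose one does. Then there is a path $y'=z_0\prec\dots\prec z_k$ with $k\ge1$, $\cls(z_k)=2$ and $\sigma(z_k)<u_k$, where $u_i$ is $s$ plus the weight of the first $i$ edges. Choose such a path with $k$ minimal. If $\sigma(z_i)\ge u_i$ for some $i$, the edge constraints would give $\sigma(z_k)\ge u_k$. Hence
\begin{equation}\label{eq:behind}
\sigma(z_i)<u_i\quad\text{for all }i.
\end{equation}
By minimality, no interior vertex has class~2. Since $\sigma(z_k)\ge s+1$, the path has weight at least~2. If no edge led from class~1 to class~3, the interior would consist of values of class~3 followed by values of class~1, and the weight would be exactly~1. So let $z_i\prec z_{i+1}$ be the first edge from class~1 to class~3. Then $u_{i+1}=s+1$.

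Now $\kappa(y)\le\kappa(y')\le d(z_i)<r(z_{i+1})$. Thus some class-1 value $v$ with $y\preceq v$ satisfies
\[
d_L(v)=d(v)<r(z_{i+1})=r_L(z_{i+1}).
\]
This means $v\prec z_{i+1}$. A path from $y$ to $v$ has positive weight, so $\sigma(z_{i+1})\ge\sigma(v)\ge s+1=u_{i+1}$. This contradicts~\eqref{eq:behind}.
\end{proof}

\subsection{Implementation}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
For each end $S$, let $I_S(x)=\{c: d_S(x)<c\le r_S(x)\}$. If $I_S(x)$ and $I_S(y)$ meet for $x\ne y$, then $x\prec y\prec x$ and we reject. Prefix sums detect this. Otherwise we build a graph whose nodes are the crossing values and an auxiliary node $(S,c)$ for each end and cell. Its arcs are
\[
(S,c)\to(S,c+1),\qquad (S,r_S(y))\to y,\qquad x\to\bigl(S,\max(d_S(x),r_S(x))+1\bigr),
\]
together with $x\to y$ whenever $y\ne x$ and $r_S(y)\in I_S(x)$. By disjointness, each $y$ receives at most one arc of the last kind per end. So the graph is built in $O(n)$ time. Moreover, $x\prec y$ iff there is a nonempty path from $x$ to $y$ whose interior nodes are all auxiliary. Topological sorting therefore tests acyclicity.

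A pass in reverse topological order computes $\kappa(x)$ and $d^*(x)=\min\{d(y):x\preceq y\}$. The live cells are the cells of $F_L$ outside all open intervals $(d^*(x),r(x))$. Linear scans then give the gates and the functions $a$ and $b$. A second reverse pass computes
\[
b^*(x)=\min\bigl(\{b(x)\}\cup\{b^*(y)-w(x,y):x\prec y\}\bigr).
\]
Since $w$ depends only on classes, it suffices to keep one minimum per class at each auxiliary node.

Radix sort the class-2 values by key. Start a depth-first search of the reversed graph from each of them in this order, and then from the remaining nodes. The postorder is a topological order as required, because every class-2 proper ancestor of a class-2 value has a smaller key. In this order, the maxima in Algorithm~\ref{alg:greedy} are computed by keeping one maximum per class at each auxiliary node.

Finally, we must mark rounds as used and find the least unused round at or after a given one. This is disjoint set union in which only neighbors on a path are joined. Gabow and Tarjan~\cite{GT} showed that, when the tree of possible unions on $M$ elements is known in advance, $m$ online operations take $O(m+M)$ time on a word RAM. Here both $m$ and $M$ are $O(n)$.
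\end{proof}

\section{Proofs from Section~\ref{sec:hard}}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
We work with real time and give each operation its own process. Let $S_h=L$ for odd $h$ and $S_h=R$ for even $h$. \emph{Phase} $h$ is the interval $(10h,10h+6)$.

For $0\le h\le N$, create an $S_h$-local value, called a \emph{blocker}. Its push has interval $(10h+5,10h+6)$ and its pop has interval $(10h+20,10h+21)$.

Each job $x$ becomes a crossing value with operations $x_0,\dots,x_{\lambda(x)+1}$. The first is a push and the last is a pop. If $\lambda(x)=1$, the middle one is a peek. Operation $x_j$ is at end $S_{\fst(x)+j}$ and has interval
\[
\bigl(10(\fst(x)+j)+1,\ \ 10(\lst(x)+j)+5\bigr),
\]
with two exceptions. If $x$ is the target of a link with label $h=\fst(x)+j$, the invocation is at $10h+3$. If $x$ is the source of a link with label $h=\lst(x)+j$, the response is at $10h+3$. Every source has $\fst<\lst$, so all intervals are nonempty.

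\emph{From a linearization to a solution.} Blocker $h$ is present throughout $[10h+6,10h+20]$. By Lemma~\ref{lem:seq}(ii), every $S$-operation of a job therefore takes effect in a phase $h$ with $S_h=S$. Let $p(x)$ be the phase of $x_0$. It lies in the range of $x$. We claim that
\begin{equation}\label{eq:pos}
p(x)+\lambda(x)\le p(y)\quad\text{whenever $x$ comes before $y$ in the order of Lemma~\ref{lem:seq}(iii).}
\end{equation}
If the two pushes are at different ends, then $x_1$ is at the end of $y_0$. So $x_0,x_1,y_0$ occur in this order, and $p(x)<p(y)$. If the pushes are at the same end, then $x_0$ precedes $y_0$, and $p(x)\le p(y)$. If in addition $\lambda(x)=1$, then $x_0,x_1,x_2,y_0$ occur in this order. The phase of $x_1$ has the other parity, so $p(x)<p(y)$. This proves~\eqref{eq:pos}.

By~\eqref{eq:pos}, jobs of length~1 have distinct positions. For a link $x\lk{h}y$, condition (J1) supplies an $S_h$-operation of $x$ that responds at $10h+3$ and an $S_h$-operation of $y$ that is invoked at $10h+3$. Thus $x$ comes before $y$. By~\eqref{eq:pos} and (J2), we cannot have both $p(x)=\lst(x)$ and $p(y)=\fst(y)$.

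\emph{From a solution to a linearization.} Order the jobs by $2p(x)+\lambda(x)$, breaking ties arbitrarily. Jobs of length~1 have distinct positions, so $p(x)+\lambda(x)\le p(y)$ whenever $x$ comes before $y$. Put $x_j$ in phase $p(x)+j$, and order the operations within a phase as their jobs are ordered.

If links with label $h$ exist and their common target is at its first position, place all job operations of phase $h$ in $(10h+3,10h+5)$. No source of these links is then at its last position, so none of these operations responds at $10h+3$. Otherwise place them in $(10h+1,10h+3)$. In this case none of them is invoked at $10h+3$. Either way, each operation lies inside its interval. Place the operations of blockers anywhere in their intervals.

Blockers of the same end have disjoint lifetimes, and these avoid the job operations at that end. This gives (i) and (ii) of Lemma~\ref{lem:seq}. For (iii), let $x$ come before $y$, and let $x_i$ and $y_j$ be at the same end. Then $p(x)+i\le p(x)+\lambda(x)+1\le p(y)+j+1$. The two phases have equal parity, so $p(x)+i\le p(y)+j$. Hence $x_i$ precedes $y_j$, and the sequence is legal.
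\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
We may assume that every clause has exactly three literal occurrences. We may also assume that both literals of every variable $v$ occur, by adding the clause $v\vee\neg v\vee v$.

\emph{Construction.} The $i$th gadget has base $10i$ or $10i+1$, and the parity of the base selects the stacks on which it acts. Reading its offsets in increasing order, each input ends the most recently started open wire of its parity, and each output starts a new wire. View the two stacks as the halves of one list, with their tops adjacent. Then \textsc{Move} shifts the dividing point by one in either direction, and \textsc{Swap} transposes the two entries next to it. Polynomially many of these gadgets thus bring any chosen entries to the top of one stack.

For each variable use one \textsc{Guess}, and associate its outputs with the two literals. Use \textsc{Copy} to obtain one wire per occurrence of each literal. For each clause, combine its three wires by two \textsc{And} gadgets and pass the result to a \textsc{Test}. Route wires by \textsc{Move} and \textsc{Swap} as needed. No wire is open at the end.

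If $k$ gadgets are used, let $N=10(k+1)$. Put a one-job bundle on every position in $\{1,\dots,N-2\}$ that is not yet owned. Conditions (J1) and (J2) can be read off Table~\ref{tab:gadgets}. Different gadgets use different labels. Within a gadget, the only repeated label is~5 in \textsc{And}, and both its links have target $Y$. So (J3) holds.

\emph{Bundles stay on their own positions.} Every position has exactly one owner. Each position in the range of a bundle is owned either by that bundle or by one whose range is strictly contained in it. For wires this follows from the last-in-first-out discipline, and every other bundle owns its whole range. Consider a solution and induct on the size of the range. The positions owned by smaller bundles are filled by their own jobs. So the jobs of the present bundle must occupy exactly the positions it owns.

\emph{The gadgets impose the listed conditions.} Fix which wires are on. We show that the helpers and the local bundle of a gadget can be positioned so as to respect its links iff the condition in Table~\ref{tab:gadgets} holds.
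\begin{itemize}
\item \textsc{Move}, \textsc{Swap} and \textsc{Copy} consist of chains of implications.
\item In \textsc{Guess}, exactly one of $x,x'$ is at its last position, and either choice is available. The first choice forces only $Y$ to be on. The second forces only $z_2$ and $Y'$ to be on.
\item In \textsc{And}, suppose $X$ and $X'$ are both on. Then $y$ and $y'$ avoid offset~1, so one of them is at offset~5 and $Y$ must be on. If $Y$ is on, placing $y'',y,y'$ at $1,3,5$ with $z_0$ on respects all links. If $X$ is off, set $z_0$ off and place $y,y',y''$ at $1,3,5$. If $X'$ is off, set $z_0$ on and place $y',y,y''$ at $1,3,5$. Neither of these two choices constrains $Y$.
\item In \textsc{Test}, $u$ is always at its first position, so the link says exactly that $X$ is off.
\end{itemize}
Gadgets share only wires, so the system has a solution iff the wires can be set to satisfy all the conditions.

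\emph{Equivalence.} Given a satisfying assignment, set each output of a \textsc{Guess} on iff its literal is false. Pass these settings on unchanged through \textsc{Move}, \textsc{Swap} and \textsc{Copy}, and take conjunctions at \textsc{And}. Every clause has a true literal, so every tested wire is off.

Conversely, take a solution. For each variable, choose a literal whose \textsc{Guess} output is on, and make that literal false. All wires for occurrences of false literals are then on. A clause with three false literals would force its tested wire on, which is impossible. So the assignment satisfies the formula.
\end{proof}

\end{document}
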